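# When Does Backward Sampling Move? A Sharp Threshold for Inside–Out Nested Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many outer particles the Rao–Blackwellized backward sampler of the Inside–Out Nested Particle Filter (IO–NPF) needs in order to leave the genealogy. We consider models with bounded densities and a fixed horizon. With $M$ inner particles in dimension $d$, every jittering kernel of radius $r$ requires a number exponential in $\min\{M,r^{-d}\}$. For the kernels covered by the existing consistency theorem, no number suffices. For smooth jitter we find a sharp threshold, given by a Szegő-type integral for dense clouds and by a branching survival probability for sparse clouds. We also show that sampling backward over the random seeds of the inner filter removes the collapse.

## 1 Introduction

Amortized Bayesian experimental design can be cast as maximum likelihood estimation in a non-Markovian Feynman–Kac model (Iqbal et al., 2024a). The IO–NPF of Iqbal et al. (2024b) samples from this model with $N$ outer particles. Each carries a *cloud* of $M$ parameter particles, which is resampled and then jittered as in Crisan and Míguez (2018). The jitter must vanish as $M\to\infty$ for the method to be consistent.

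To counter path degeneracy, Iqbal et al. (2024b) add backward sampling (Godsill et al., 2004). They observe that two clouds rarely match particle by particle, so they integrate out the inner resampling indices and compare whole populations. This raises a question: *can the jitter be small enough for consistency, yet large enough for this sampler ever to select a new ancestor?*

Existing theory does not settle it. Dau and Chopin (2023) prove that backward samplers are stable for a fixed model, whereas here the model changes with $M$. Nearly degenerate transitions are a known obstacle (Lindsten et al., 2015), and in high-dimensional product models backward sampling collapses unless $N$ is exponential in the dimension (Finke and Thiery, 2023). Unlabelled clouds have no such product structure, and we will see that their dimension $Md$ is the wrong exponent. Jiao et al. (2025) give sharp conditions for detecting dependence between two unlabelled samples, but their problem has neither resampling nor a choice among many ancestors.

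We make three contributions.

1. We prove that the sampler collapses to genealogy tracking for *every* jittering kernel of vanishing radius, unless $N$ is exponentially large (Proposition 1).
2. For smooth kernels we prove a *sharp* threshold for $\log N$, with explicit constants (Proposition 2).
3. We show that a known reparametrization restores the behavior of the sampler that uses exact posteriors (Proposition 3).

## 2 Problem Setup

The parameter $\theta$ lies in the torus $D=\mathbb R^d/\mathbb Z^d$, with the supremum distance, and has prior density $\mu_0$. Designs $\xi_t$ follow a policy $\pi_\phi$, and outcomes $x_t$ follow dynamics $f$. We write $z_0=x_0$, $z_t=(x_t,\xi_{t-1})$, and
$$L_t(\theta)=f(x_t\mid x_{t-1},\xi_{t-1},\theta),\qquad \mu_t(\theta)=p(\theta\mid z_{0:t}).$$
The integral of $g$ under a measure $\nu$ is $\nu g$.

**Assumption 1.** Both $f$ and $\pi_\phi$ are densities with respect to reference probability measures, and $\mu_0,f,\pi_\phi$ take values in $[1/b,b]$.

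This is a favorable setting for backward sampling: with exact posteriors, every candidate ancestor would have probability of order $1/N$. The model, the horizon $T$ and the tempering parameter $\eta>0$ are fixed. Constants $c,C>0$ may depend on them, but never on $M$, $N$ or the size of the jitter.

Let $\Theta_t=\theta_t^{1:M}$ be a cloud, with empirical measure $\hat\mu_t$. Given $z_{0:T}$ and a jittering kernel $\kappa$, the *inner filter* draws $\Theta_t\sim q_t^{\otimes M}$, where
$$q_0=\mu_0,\qquad q_t=\frac{\sum_m L_t(\theta_{t-1}^m)\,\kappa(\cdot\mid\theta_{t-1}^m)}{\sum_m L_t(\theta_{t-1}^m)}.\tag{1}$$
The IO–NPF is a bootstrap filter for $y_t=(z_t,\Theta_t)$ with multinomial resampling. Particle $n$ draws a parent $A_t^n\sim W_{t-1}$, a design from $\pi_\phi$, an outcome from the density $\hat\mu_{t-1}L_t$, and a cloud from (1). Its weight is $W_t^n\propto(\hat\mu_{t-1}L_t)^{-\eta}$, with $W_0^n=1/N$.

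### 2.1 The Backward Sampler

Given a future $\bar y_{t:T}$, put $L^n=f(\bar x_t\mid x_{t-1}^n,\bar\xi_{t-1},\cdot)$, and let $q^n$ be the measure (1) built from $\Theta_{t-1}^n$ and $L^n$. The Rao–Blackwellized backward probabilities are
$$\beta_t(n)\propto W_{t-1}^n\,(\hat\mu_{t-1}^nL^n)^{1-\eta}\,\Lambda_n\prod_{s=t}^T\pi_\phi(\bar\xi_{s-1}\mid z_{0:t-1}^n,\bar z_{t:s-1}),\qquad \Lambda_n=\prod_{m=1}^Mq^n(\bar\theta_t^m).\tag{2}$$
The densities $q^n$ are taken with respect to any common dominating measure.

The *exact* sampler draws from $\beta_t$. The *sparse* sampler, which Iqbal et al. (2024b) adopt from Bunch and Godsill (2013), starts at the true parent and makes one Metropolis–Hastings step with proposal $W_{t-1}$.

Both begin with $J_T\sim W_T$. Let $J_{t-1}=A_t^{J_t}$ be the genealogy of $J_T$ and $z^\star$ its trajectory. A sampler *moves* if its indices differ from $J_{0:T}$ at any time. We write $\beta_t^\star=\beta_t(J_{t-1})$, with the future taken along the genealogy. The exact sampler then moves with probability $1-\mathbb E\prod_t\beta_t^\star$.

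## 3 The Cost of Changing an Ancestor

We say that $\kappa$ has *radius* $r\ge0$ if, from every starting point, it travels a distance at most $r$ with probability at least $3/4$. The following bound, proved in Appendix B, needs nothing else from the kernel.

**Proposition 1 (Collapse).** *Under Assumption 1, let $\kappa$ have radius $r$ and put $K_*=\min\{M,r^{-d}\}$. For all $M$ and $N$:*

1. *The exact sampler moves with probability at most $CNe^{-cK_*}$.*
2. *The sparse sampler moves with probability at most $Ce^{-cK_*}$.*
3. *If $r=0$, the exact sampler moves with probability at most $Ce^{-cM}$.*

The consistency theorem of Iqbal et al. (2024b) assumes that $\int|g(\theta)-g(\theta')|\,\kappa(\mathrm d\theta\mid\theta')\le c_\kappa\|g\|_\infty/\sqrt M$ for all $\theta'$ and all bounded measurable $g$. Taking $g=1_{\{\theta'\}}$ shows that $r=0$ once $M\ge16c_\kappa^2$. Their assumption therefore forces collapse *uniformly in $N$*.

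Smooth kernels do better, and for them we can locate the transition.

**Assumption 2.** The prior and each $L_t$ are smooth in $\theta$. Outcomes and designs lie in bounded Euclidean sets, on which $f$ is Lipschitz uniformly in $\theta$. The jitter is $\theta\mapsto\theta+hU$ modulo $1$, where $U$ has a fixed Schwartz density $k$, such as a Gaussian.

Constants may now depend on $k$. Let $\hat k(\omega)=\int k(u)e^{-2\pi i\omega\cdot u}\mathrm du$. We consider two regimes for $h=h_M$ as $M\to\infty$.

In the *dense* regime, $\log M\ll h^{-d}\ll M/\log M$, we define
$$I_t(z)=\frac1{2h^d}\int_D\int_{\mathbb R^d}\log\Bigg(\sum_{s=0}^t\frac{\mu_t(\theta)}{\mu_s(\theta)}\,|\hat k(\omega)|^{2(t-s)}\Bigg)\mathrm d\omega\,\mathrm d\theta.\tag{3}$$
In the *sparse* regime, $Mh^d\to0$, we define
$$I_t(z)=\rho_t\,M\log\frac1{Mh^d},\qquad \rho_t=\int_D\mu_0(\theta)\,(\psi_{1,\theta}\circ\dots\circ\psi_{t,\theta})(1)\,\mathrm d\theta,\tag{4}$$
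where $\psi_{s,\theta}(u)=1-\exp\{-u\,\mu_s(\theta)/\mu_{s-1}(\theta)\}$. Together the regimes cover $h=M^{-\gamma}$ for every positive $\gamma\ne1/d$.

**Proposition 2 (Sharp threshold).** *Let Assumptions 1 and 2 hold, let $h$ be in either regime, and let $N=N_M$ be arbitrary. For each $1\le t\le T$ and $\varepsilon>0$, both implications below hold with probability tending to one:*
$$\log N\le(1-\varepsilon)I_t(z^\star)\ \Longrightarrow\ \beta_t^\star\ge1-\varepsilon,$$
$$\log N\ge(1+\varepsilon)I_t(z^\star)\ \Longrightarrow\ \beta_t^\star\le\varepsilon.$$

The proof, in Appendix C, treats the $N$ parent clouds as a random code and the backward sampler as its decoder. The Monte Carlo noise in a cloud identifies it, and $I_t$ measures how much of this information reaches the next cloud. The passage from information to a threshold uses the coding arguments of Shannon (1957) and Verdú and Han (1994); Chatterjee and Diaconis (2018) prove a similar cutoff for importance sampling. Our main work is to compute the information.

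Extra Metropolis–Hastings steps do not help below the threshold. Any $\beta_t$-invariant kernel leaves the true parent with probability at most $(1-\beta_t^\star)/\beta_t^\star$.

Both propositions also hold for the conditional filter used in policy training, at stationarity. Up to relabelling, its law has density $\hat Z/Z\le C$ with respect to the unconditional law, where $\hat Z$ is the estimate of the normalizing constant $Z$ (Andrieu et al., 2010).

### 3.1 Backward Sampling by Replay

The collapse comes from conditioning on future clouds. We avoid this by borrowing the disturbance parametrization of state-space models (Murray et al., 2013; see also Lindsten et al., 2014).

Let $\Omega_t$ be the random seed used to draw $\Theta_t$, and regard $(z_t,\Omega_t)$ as the particle. The forward pass and the target law of $z_{0:T}$ are unchanged. To score candidate $n$, continue its inner filter from $\Theta_{t-1}^n$ using $\bar z_{t:T}$ and the stored seeds $\bar\Omega_{t:T}$. With $(n)$ marking quantities on this spliced path, the backward probabilities become
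$$\beta_t^{\rm re}(n)\propto W_{t-1}^n\prod_{s=t}^T\big(\hat\mu_{s-1}^{(n)}L_s^{(n)}\big)^{1-\eta}\,\pi_\phi(\bar\xi_{s-1}\mid z_{0:t-1}^n,\bar z_{t:s-1}).\tag{5}$$
This is ordinary backward sampling for a non-Markovian model. It takes $\mathcal O(M(T-t+1))$ inner operations per candidate and avoids the $M^2$ kernel evaluations in (2).

Let $\beta_t^{\rm id}$ be (5) with every empirical posterior replaced by the exact one, including in $W_{t-1}^n$. We prove the following in Appendix D.

**Proposition 3 (Replay).** *Under Assumption 1, for every $M$, $N$ and $\kappa$, we have $c/N\le\beta_t^{\rm re}(n)\le C/N$. The sparse version accepts each proposal with probability at least $c$. If $\hat\mu_{s-1}L_s\to\mu_{s-1}L_s$ in probability for every fixed trajectory and every $s$, then along the exact replay pass*
$$\lim_{M\to\infty}\ \sup_N\ \mathbb E\sum_n\big|\beta_t^{\rm re}(n)-\beta_t^{\rm id}(n)\big|=0.$$

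## 4 A Closed-Form Example

Suppose that $f$ does not depend on $\theta$. All clouds then approximate the same distribution, which is the situation that Rao–Blackwellization is meant to handle.

For standard Gaussian jitter, put $a=|\hat k(\omega)|^2=e^{-4\pi^2|\omega|^2}$. The sum in (3) equals $(1-a^{t+1})/(1-a)$. Expanding the logarithms and using $\int a^j\,\mathrm d\omega=(4\pi j)^{-d/2}$ gives
$$I_t=\frac{\zeta(1+d/2)}{2(4\pi h^2)^{d/2}}\Big(1-(t+1)^{-d/2}\Big).$$
In the sparse regime, $\rho_t=1-e^{-\rho_{t-1}}$ with $\rho_0=1$.

Take $d=3$. For $h=M^{-1/4}$, the sampler starts to move at $\log N\approx0.0097\,M^{3/4}$. For $h=M^{-1/2}$, it starts at $\log N\approx0.32\,M\log M$.

## 5 Outlook and future work

With the weights (2), vanishing jitter and useful backward sampling are compatible only at exponential cost, while replay achieves both. Our constants depend on $T$, and we do not identify the sharp threshold when $M/\log M\lesssim h^{-d}\lesssim M$ or $h^{-d}\lesssim\log M$. Assumption 1 excludes the Gaussian pendulum of Iqbal et al. (2024b), and we have run no experiments, so we make no claim about their results at $M=128$. Measuring acceptance rates there, and bounding those of replay uniformly in $T$, are natural next steps.

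## A Details of the Outer Filter

*Notation and setup.* We write $\|\cdot\|_1$ for the total variation norm of a signed measure and $\mathcal F_t$ for the forward pass up to time $t$. Fix $t\ge1$. For a time-$t$ particle with parent $a$, evaluate the $\Lambda_n$ at that particle and put
$$V=\sum_{n\ne a}\Lambda_n/\Lambda_a.$$
The other factors in (2) vary with $n$ by at most a constant factor. Hence, for particle $J_t$,
$$cV\le(1-\beta_t^\star)/\beta_t^\star\le CV.\tag{6}$$

Let $\mathbb Q$ be the law of a path in which $z_0$ has its initial law, $z_1,z_2,\dots$ are independent draws from the reference measure, and the clouds follow the inner filter. For $-1\le s\le t-2$, let $\mathbb Q_s$ be the law of two such paths $y_{0:t}$ and $y'_{0:t-1}$ that coincide up to time $s$ and then evolve independently. Under $\mathbb Q_{-1}$ they are independent. We write $\Lambda,\Lambda'$ for the products in (2) when $y_t$ is scored against $y_{t-1},y'_{t-1}$.

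**Lemma 1.** *The law of $(\mathcal F_{t-1},A_t^{J_t},y_t^{J_t})$ is at most $C$ times that of $(\mathcal F_{t-1},A_t^1,y_t^1)$. The ancestral path $y_{0:t}^1$ has law at most $C\mathbb Q$, and for $g\ge0$,*
$$\mathbb E\sum_{n\ne A_t^1}g(y_{0:t}^1,y_{0:t-1}^n)\le CN\,\mathbb Q_{-1}g+C\sum_{s=0}^{t-2}\mathbb Q_sg.\tag{7}$$

*Proof.* Every weight is at most $C/N$, so each particle has at most $C$ expected descendants at time $T$. Thus $\mathbb P(J_t=j\mid\mathcal F_t)\le C/N$. The first claim follows because the pairs $(A_t^j,y_t^j)$ are i.i.d. given $\mathcal F_{t-1}$.

For the other claims, sum over ancestral indices. Each prescribed parent costs a factor $C/N$, and each new $z$ has conditional density at most $b^2$. One path has $t$ free indices and $t$ prescribed parents. A second path that separates after time $s\ge0$ adds $t-1-s$ of each. A disjoint second path adds $t$ free indices and $t-1$ prescribed parents. ∎

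By the first claim, it suffices from now on to study $V$ for particle $1$.

## B Proof of Proposition 1

We first show that a spread-out cloud produces a random measure that is unlikely to be close to any fixed one. Write $H(q,q')=\int\sqrt{\mathrm dq\,\mathrm dq'}$, and recall that $H(q,q')\le e^{-\|q-q'\|_1^2/8}$.

**Lemma 2.** *Let $(B_j)_{j\le K}$ and $(B_j')_{j\le K}$ each be families of disjoint sets, with $\kappa(B_j'\mid\theta)\ge3/4$ for $\theta\in B_j$. Let $\nu$ be a probability measure with $\nu(B_j)\ge\alpha/K$, where $0<\alpha<1$. Build $q$ as in (1) from a cloud with law $\nu^{\otimes M}$ and a likelihood $L$ with values in $[1/b,b]$. There are constants $c_0,c,C$, depending only on $\alpha$ and $b$, such that if $K\le c_0M$, then for every probability measure $q'$,*
$$\mathbb E\,H(q,q')^M\le Ce^{-cK}.$$

*Proof.* We may assume $K\ge2$. Write $\nu=(1-\alpha)\nu_0+\frac\alpha K\sum_{j\ge1}\nu_j$, where $\nu_j=\nu(\cdot\mid B_j)$ for $j\geq 1$. Generate the cloud by drawing multinomial counts $n_0,\dots,n_K$ and taking the first $n_j$ terms of independent i.i.d. sequences $\theta_{j,i}\sim\nu_j$.

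Condition on these sequences and on $M'=M-n_0$. Except with probability $e^{-\alpha M/8}$, we have $M'\ge\alpha M/2$. For $n=(n_1,\dots,n_K)$ with sum $M'$, put
$$\gamma(n)=\sum_{j\ge0}\sum_{i\le n_j}L(\theta_{j,i})\,\kappa(\cdot\mid\theta_{j,i}),$$
so that $q=\gamma/\|\gamma\|_1$. Testing against $\sum_j\operatorname{sgn}(n_j-n_j')1_{B_j'}$ gives
$$\|\gamma(n)-\gamma(n')\|_1\ge\frac1{2b}\sum_j|n_j-n_j'|.$$
The set $\mathcal N=\{n:\|\gamma(n)-M(\nu L)q'\|_1\le\delta\sqrt{MK}\}$ therefore has $\ell^1$-diameter at most $4b\delta\sqrt{MK}$. An $\ell^1$-ball of radius $u$ about a point of $\mathbb Z^p$ contains at most $[2e(1+u/p)]^p$ lattice points. Since $n$ has $K-1$ free coordinates,
$$|\mathcal N|\le\big[2e(1+8b\delta\sqrt{M/K})\big]^{K-1}.$$
Each value of $n$ has conditional probability
$$\frac{\prod_j\operatorname{Poi}(n_j;M'/K)}{\operatorname{Poi}(M';M')}\le(K/M')^{K/2}\,e\sqrt{M'}.$$
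Multiplying the two bounds gives
$$\mathbb P(n\in\mathcal N)\le e\sqrt K\Big[2e\sqrt{2/\alpha}\,\big(\sqrt{K/M}+8b\delta\big)\Big]^{K-1},$$
which is at most $Ce^{-K}$ when $\delta$ and $c_0$ are small.

Now remove the conditioning. By Hoeffding's inequality, $\|\gamma\|_1$ is within $\frac\delta2\sqrt{MK}$ of $M\nu L$ except with probability $2e^{-cK}$. Outside all the exceptional events,
$$bM\|q-q'\|_1\ge\big\|\gamma-\|\gamma\|_1q'\big\|_1\ge\tfrac\delta2\sqrt{MK},$$
and so $H(q,q')^M\le e^{-\delta^2K/(32b^2)}$. ∎

**Lemma 3.** *For $-1\le s\le t-2$, we have $\mathbb Q_s\min\{1,\Lambda'/\Lambda\}\le Ce^{-cK_*}$.*

*Proof.* Fix a small $\epsilon<1/(4T)$. We may assume that $K_*$ is large. Partition $D$ into $K_0=m^d$ cubes, with $m=\lfloor\epsilon K_*^{1/d}\rfloor$. For $0\le u\le T$, let $B_j^u$ be the concentric cube of half-side $1/(4m)+ur$. These cubes are disjoint in $j$, and $\kappa(B_j^{u+1}\mid\theta)\ge3/4$ on $B_j^u$.

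Set $\alpha_0=2^{-d}/b$ and $\alpha_{u+1}=3\alpha_u/(8b^2)$. Call $j$ *good at time $u$* if $q_u(B_j^u)\ge\alpha_u/K_0$. All indices are good at time $0$. By (1), a good index remains good unless $\hat\mu_u(B_j^u)<\frac12q_u(B_j^u)$.

Suppose that at least $2^{-u}K_0$ indices are good and that more than half of them fail. Then some union of the cubes has $q_u$-mass at least $2^{-u-1}\alpha_u$ and receives less than half its expected count. By Chernoff's bound, this has conditional probability at most $2^{K_0}\exp(-2^{-u-4}\alpha_uM)$. For small $\epsilon$, this is at most $e^{-cM}$.

Hence, except with probability $Te^{-cM}$, the measure $\nu=q_{t-1}$ satisfies the hypotheses of Lemma 2 with $K=\lceil2^{-T}K_0\rceil$ and $\alpha=2^{-T}\alpha_T$. Since $\alpha$ does not depend on $\epsilon$, we can also ensure $K\le c_0M$.

Condition on $z_{0:t}$, on $\Theta_{0:t-2}$ and on the second path. The competing measure $q'$ is then fixed, while $\Theta_{t-1}\sim q_{t-1}^{\otimes M}$. Integrating $\min\{1,\Lambda'/\Lambda\}\le\sqrt{\Lambda'/\Lambda}$ over $\Theta_t$ gives at most $H(q_t,q')^M$, and Lemma 2 applies. ∎

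*Proof of Proposition 1.* We take a union bound over the first backward step that leaves the genealogy. Put $V'=\sum_{n\ne a}\min\{1,\Lambda_n/\Lambda_a\}$. The exact sampler leaves at that step with probability at most $C\min\{1,V\}\le CV'$. The sparse sampler leaves with probability at most $CV'/N$. Lemmas 1 and 3 give claims 1 and 2.

Let $r=0$, and view $\Theta_0$ as a finite set. Then $q_{u+1}(\Theta_0)\ge\frac3{4b^2}\hat\mu_u(\Theta_0)$. By Chernoff's bound and induction, the event $\mathcal E$ that $\Theta_t$ contains a point of $\Theta_0$ has probability at least $1-Ce^{-cM}$.

Under $\mathbb Q_{-1}$, the countable set of atoms of $q'$ is independent of $\Theta_0$, so it almost surely misses $\Theta_0$. On $\mathcal E$, the cloud $\Theta_t$ thus contains an atom of $q_t$ that is not an atom of $q'$, and $\Lambda'=0$. The term of (7) with the factor $N$ vanishes for $g=1_{\mathcal E}\min\{1,\Lambda'/\Lambda\}$, which proves claim 3. ∎

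## C Proof of Proposition 2

For a fixed trajectory $z$, let $P_z$ be the Lebesgue density of $\Theta_t$ under the inner filter. Define the information density
$$\imath=\log\frac{q_t^{\otimes M}(\Theta_t)}{P_z(\Theta_t)}.$$

**Proposition 4.** *In either regime, $\imath/I_t(z)\to1$ in probability for every fixed $z$.*

We first deduce the threshold from this statement and then prove it in each regime.

### C.1 From information to the threshold

By dominated convergence and Lemma 1, Proposition 4 also holds along the path of particle $1$. Moreover, $I_t(z)/\log M\to\infty$ uniformly in $z$, because $\mu_s/\mu_{s-1}\ge b^{-2}$.

*Below the threshold.* Let $\mathcal E=\{\imath\ge\log(NM)\}$. Under $\mathbb Q_{-1}$, given $z$ and the second path, $\Theta_t$ has density $P_z$, and $\Lambda'$ is a fixed probability density evaluated at $\Theta_t$. Therefore
$$N\,\mathbb Q_{-1}[1_{\mathcal E}\Lambda'/\Lambda]\le M^{-1}\mathbb Q_{-1}[\Lambda'/P_z(\Theta_t)]\le M^{-1}.$$
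The kernel has radius $Ch$, so Lemma 3 controls the remaining terms of (7). Hence $\mathbb E[1_{\mathcal E}\min\{1,V\}]\to0$. With (6) and Proposition 4, this gives the first implication.

*Above the threshold.* Changing $z$ by at most $1/M$ changes each of the $tM$ inner resampling probabilities by a factor $e^{\mathcal O(1/M)}$. It therefore changes $P_z$ by a bounded factor. Averaging over a $1/M$-net gives a single probability density $\bar P$ with $P_z\le M^C\bar P$ for all $z$.

Let $\mathcal E'=\{\Lambda_a\le N\bar P(\Theta_t)/M\}$, which contains $\{\imath\le\log N-(C+1)\log M\}$. Given $\mathcal F_{t-1}$, the triple $(a,z_t,\Theta_t)$ has density at most $C\Lambda_a/N$. Thus
$$\mathbb E\Big[\frac{1_{\mathcal E'}}{1+V}\,\Big|\,\mathcal F_{t-1}\Big]\le\frac CM\iint\bar P(\Theta)\sum_a\frac{\Lambda_a}{\sum_n\Lambda_n}\,\mathrm d\Theta\,\mathrm dz_t\le\frac CM.$$
With (6) and Proposition 4, this gives the second implication. ∎

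Both parts of the proof of Proposition 4 use the following observation.

**Lemma 4.** *Let $Y$ have conditional density $p(\cdot\mid X)$ and marginal density $P$, all depending on $M$.*

1. *For deterministic $Q\ge0$, we have $\log Q(Y)\le\log P(Y)+\log\int Q+\mathcal O_{\mathbb P}(1)$.*
2. *If $\mathbb P((X,Y)\in\mathcal E)\to1$ and $X'$ is an independent copy of $X$, then $\mathbb E_{X'}[p(Y\mid X')1_{\mathcal E}(X',Y)]/P(Y)\to1$ in probability.*

*Proof.* The first claim is Markov's inequality. The ratio in the second equals $\mathbb P((X,Y)\in\mathcal E\mid Y)$. ∎

### C.2 Dense clouds

Put $K=h^{-d}$. We couple the inner filter with a Gaussian channel and show that the coupling preserves the information density up to $o_{\mathbb P}(K)$. Polyanskiy and Wu (2016) use a related continuity principle for entropy.

**Step 1: Norms.** Let $k_h$ be the jitter density on $D$ and $\mathcal K$ the operator of convolution with $k_h$. Note that $\|k_h\|_2^2\le CK$. Fix an integer $\sigma>d/2+1$ and define dual norms by
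$$\|u\|_\pm^2=\sum_{j\in\mathbb Z^d}(1+|hj|^2)^{\pm\sigma}|\hat u_j|^2.$$
Then $\|\delta_\theta\|_-^2\le CK$, and $\|\mathcal Ku\|_+\le C\|u\|_-$ because $\hat k$ decays rapidly. By Leibniz's rule and duality, multiplication by a function of bounded $C^\sigma$ norm is bounded in both norms, uniformly in $h$.

**Step 2: Linearization.** Define
$$\nu_0=\mu_0,\qquad w_s=L_s/(\nu_{s-1}L_s),\qquad \nu_s=\mathcal K(w_s\nu_{s-1}).$$
These functions are bounded below and bounded in $C^\sigma$, uniformly in $h$. Also $\nu_s\to\mu_s$ and $w_s\to\mu_s/\mu_{s-1}$ uniformly. Put
$$X_s=\sqrt M(q_s-\nu_s),\qquad\Delta_s=\sqrt M(\hat\mu_s-q_s),\qquad S_s=X_s+\Delta_s.$$
Then $X_0=0$. With $\tau_s=\int w_s\,\mathrm dS_{s-1}$, equation (1) reads
$$X_s=\frac{\mathcal K(w_sS_{s-1})-\tau_s\nu_s}{1+\tau_s/\sqrt M}.\tag{8}$$
The denominator is at least $b^{-2}$, and $\Delta_sg$ is centered with variance at most $\|g\|_\infty^2$. Induction in (8) gives $S_sg=\mathcal O_{\mathbb P}(1)$ for all uniformly bounded deterministic $g=g_M$. In particular, $\tau_s=\mathcal O_{\mathbb P}(1)$.

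**Step 3: Gaussian coupling.** We use Theorem 1 of Eldan et al. (2020). It states that the sum of $M$ i.i.d. centered vectors in $\mathbb R^p$ of norm at most $B$, divided by $\sqrt M$, can be coupled with a Gaussian of the same covariance with mean squared error at most $B^2p(32+2\log_2M)/M$.

We construct independent white noises $\mathcal W_0,\dots,\mathcal W_t$ on $D$, and define
$$\tilde X_0=0,\qquad\tilde S_s=\tilde X_s+\sqrt{\nu_s}\,\mathcal W_s,\qquad\tilde X_{s+1}=\mathcal K(w_{s+1}\tilde S_s).$$
By Step 1, $\|\tilde X_s\|_+$ and $\|\tilde S_s\|_-$ are $\mathcal O_{\mathbb P}(\sqrt K)$. We claim that the construction can achieve
$$\|X_s-\tilde X_s\|_+=o_{\mathbb P}(\sqrt K),\qquad\|S_s-\tilde S_s\|_-=o_{\mathbb P}(\sqrt K).\tag{9}$$

Suppose the first bound holds at time $s$. Then $\|q_s-\nu_s\|_1=\mathcal O_{\mathbb P}(\sqrt{K/M})$. Given the past, draw $M$ i.i.d. maximally coupled pairs with marginals $q_s$ and $\nu_s$. The first coordinates form $\Theta_s$. The second coordinates are independent of the past, and their centered empirical process $\bar\Delta_s$ satisfies
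$$\mathbb E\big[\|\Delta_s-\bar\Delta_s\|_-^2\mid\text{past}\big]\le CK\|q_s-\nu_s\|_1=o_{\mathbb P}(K).$$

The process $\bar\Delta_s$ has the covariance of $\sqrt{\nu_s}\,\mathcal W_s-\mathcal W_s(\sqrt{\nu_s})\nu_s$, whose second term has norm $\mathcal O_{\mathbb P}(1)$. Apply the quoted theorem to the frequencies $|hj|\le\ell$, with $B^2\le CK$ and $p\le C\ell^dK$. Adding the remaining frequencies, the mean squared coupling error is at most
$$CK\big(\ell^dK\log M/M+\ell^{d-2\sigma}\big).$$
This is $o(K)$ if $\ell\to\infty$ slowly. Draw $\mathcal W_s$ from its conditional law given $\bar\Delta_s$ under this coupling, using fresh randomness. It is independent of the past, and the second bound in (9) follows. Equation (8) and Step 1 then give the first bound at time $s+1$.

**Step 4: The conditional likelihood.** Drop the subscript $t$, and put
$$u=\frac X{\sqrt M\nu}=\frac q\nu-1,\qquad\tilde u=\frac{\tilde X}{\sqrt M\nu},\qquad\mathcal L(S,x)=S(x/\nu)-\frac12\int\frac{x^2}\nu.$$
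Each $\tilde X(\theta)$ is a centered Gaussian with variance at most $C\|k_h\|_2^2\le CK$. Also $\|\nabla\tilde X\|_\infty\le Ch^{-1}\sqrt K\|\tilde X\|_+$. A union bound over a grid of mesh $h/K$ yields
$$\|\tilde u\|_\infty=\mathcal O_{\mathbb P}\big(\sqrt{K\log K/M}\big)=o_{\mathbb P}(1).$$

Given the past, $\sum_m\log(1+u(\theta^m))$ has mean $M\nu[(1+u)\log(1+u)-u]$, since $\nu u=0$. Its variance is at most $M\nu(u^2)=\mathcal O_{\mathbb P}(K)$, since $(1+u)\log^2(1+u)\le u^2$. Furthermore,
$$\big|(1+u)\log(1+u)-u-\tfrac12u^2\big|\le Cu^2\min\{1,|u|\}\le C\big(|\tilde u|^3+(u-\tilde u)^2\big).$$
By (9), the sum equals $\frac12\int\tilde X^2/\nu+o_{\mathbb P}(K)$. On the other hand, $\mathcal L(\tilde S,\tilde X)=\frac12\int\tilde X^2/\nu+\mathcal W(\tilde X/\sqrt\nu)$, and the last term is $\mathcal O_{\mathbb P}(\sqrt K)$. Using (9) again,
$$\log\frac{q^{\otimes M}}{\nu^{\otimes M}}(\Theta)=\mathcal L(\tilde S,\tilde X)+o_{\mathbb P}(K)=\mathcal L(S,\tilde X)+o_{\mathbb P}(K).\tag{10}$$

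**Step 5: The marginal likelihood.** Choose $\epsilon=\epsilon_M\to0$ slowly enough that, with probability tending to one, the errors in (10) are at most $\epsilon K$, we have $\|S-\tilde S\|_-\le\epsilon\sqrt K$, and $\tilde X$ lies in
$$\mathcal H=\big\{x:\ \|x/\nu\|_\infty\le\epsilon\sqrt M,\ \|x\|_+^2\le\epsilon^{-1/2}K\big\}.$$
Define $\mathcal Z(\cdot)=\mathbb E[1_{\mathcal H}(\tilde X')e^{\mathcal L(\cdot,\tilde X')}]$, where $\tilde X'$ is an independent copy of $\tilde X$. We claim that
$$\log\frac{P_z}{\nu^{\otimes M}}(\Theta)=\log\mathcal Z(S)+o_{\mathbb P}(K).\tag{11}$$
The upper bound follows from (10) and Lemma 4(2), applied with input $(q,\tilde X)$ and output $\Theta$.

For the lower bound, take $x\in\mathcal H$ and put $v=x/(\sqrt M\nu)$. Viewing $S$ as a function of the cloud,
$$\int e^{\mathcal L(S,x)}\,\mathrm d\nu^{\otimes M}=\big(\nu e^{v-\nu v}\big)^Me^{-M\nu(v^2)/2}\le\exp\Big\{\tfrac12(e^{2\epsilon}-1)M\nu(v^2)\Big\}\le e^{C\sqrt\epsilon K}.$$
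Thus $\mathcal Z(S)\nu^{\otimes M}$ has total mass at most $e^{o(K)}$, and Lemma 4(1) completes (11).

The definition of $\mathcal H$ gives $|\log\mathcal Z(S)-\log\mathcal Z(\tilde S)|\le C\epsilon^{3/4}K$ with probability tending to one. By the Cameron–Martin formula, $e^{\mathcal L(\cdot,x)}$ is the density of $\tilde S$ given $\tilde X=x$, relative to the law of $\sqrt\nu\,\mathcal W$. By Lemma 4(2), $\mathcal Z(\tilde S)$ is $1+o_{\mathbb P}(1)$ times the corresponding marginal density. Subtracting (11) from (10) therefore gives
$$\imath=\tilde\imath+o_{\mathbb P}(K),$$
where $\tilde\imath$ is the information density of the Gaussian pair $(\tilde X,\tilde S)$.

**Step 6: The Gaussian channel.** The covariance of $\tilde X_t/\sqrt{\nu_t}$ on $L^2(D)$ is
$$\Sigma=\sum_{s<t}G_sG_s^*,\qquad G_s=\nu_t^{-1/2}\,\mathcal Kw_t\cdots\mathcal Kw_{s+1}\,\nu_s^{1/2},$$
where functions act by multiplication. It satisfies $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\le CK$. In an eigenbasis with eigenvalues $\lambda_j$, the variable $\tilde\imath$ is a sum of independent terms with means $\frac12\log(1+\lambda_j)$ and variances $\lambda_j/(1+\lambda_j)$. Hence
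$$\tilde\imath=\tfrac12\operatorname{tr}\log(1+\Sigma)+\mathcal O_{\mathbb P}(\sqrt K).$$

We evaluate the trace by the moment method, as in Kac et al. (1953). The Hilbert–Schmidt norm of $\mathcal K$ is $\mathcal O(\sqrt K)$. Its commutator with a Lipschitz function $g$ has kernel $k_h(\theta-\theta')(g(\theta')-g(\theta))$, and hence Hilbert–Schmidt norm $\mathcal O(h\sqrt K)$. The same bounds hold for $\mathcal K^*$.

Each product in the expansion of $\Sigma^p$, $p\ge1$, contains at least two convolutions. Moving all multiplications to the left thus changes its trace by $\mathcal O(hK)$. The resulting traces are
$$\operatorname{tr}\big(g(\mathcal K\mathcal K^*)^n\big)=\int_Dg\cdot\sum_j|\hat k(hj)|^{2n}.$$
Passing to the limit in these Riemann sums gives
$$\frac{\operatorname{tr}\Sigma^p}K\to\int_D\int_{\mathbb R^d}\Big(\sum_{s<t}\frac{\mu_t(\theta)}{\mu_s(\theta)}|\hat k(\omega)|^{2(t-s)}\Big)^p\mathrm d\omega\,\mathrm d\theta.$$
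Finally, approximate $\log(1+x)/x$ uniformly on $[0,C]$ by polynomials and use $\operatorname{tr}\Sigma\le CK$. This yields $\imath=I_t(z)+o_{\mathbb P}(K)$, with $I_t$ given by (3). ∎

### C.3 Sparse clouds

Put $\lambda=Mh^d\to0$, $Y=\Theta_t$ and $q=q_t$. Group the points of $Y$ into *families* according to their inner ancestor at time $0$, which we call their root. Let $F\subset\{1,\dots,M\}$ contain the smallest index of each family, and put $R=|F|$. We show that
$$\imath=R\log(1/\lambda)+\mathcal O_{\mathbb P}(M),\qquad R/M\to\rho_t\ \text{in probability}.\tag{12}$$

**Lower bound.** Factor the joint density of $(F,Y)$ as $p(F,y_F)\,p(y_{F^c}\mid F,y_F)$. The law of the inner filter is at most $C^M$ times its law under a uniform prior and uniform resampling. Under the latter, given the genealogy, the points of $Y_F$ are independent and uniform, because their roots are distinct. Hence $p(F,y_F)\le C^M$.

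Lemma 4(1), applied to $(F,Y)$ and the density $2^{-M}P_z(y)$, now gives
$$\log P_z(Y)\le\log p(Y_{F^c}\mid F,Y_F)+\mathcal O_{\mathbb P}(M).$$
Apply Lemma 4(1) again, conditionally on $\Theta_{t-1}$, to the probability density
$$Q(y)=2^{-M}\sum_{F'\subset\{1,\dots,M\}}p(y_{F'^c}\mid F',y_{F'})\prod_{m\in F'}q(y_m).$$
Keeping only the term $F'=F$ gives
$$\log p(Y_{F^c}\mid F,Y_F)+\sum_{m\in F}\log q(Y_m)\le\log q^{\otimes M}(Y)+\mathcal O_{\mathbb P}(M).$$
Together these show that $\imath\ge\sum_{m\in F}\log q(Y_m)-\mathcal O_{\mathbb P}(M)$.

Let $U_m$ be the last jitter variable of $Y_m$. The parent's term in (1) gives $q(Y_m)\ge k(U_m)/(b^2\lambda)$. Since $\mathbb E|\log k(U)|<\infty$, we obtain $\imath\ge R\log(1/\lambda)-\mathcal O_{\mathbb P}(M)$.

**Upper bound.** From $q_s\le b^2\mathcal K\hat\mu_{s-1}$, we get
$$\mathbb E\|q_s\|_2^2\le b^4\big(\|k_h\|_2^2/M+\mathbb E\|q_{s-1}\|_2^2\big).$$
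Thus $\mathbb Eq(Y_1)=\mathbb E\|q\|_2^2\le C/\lambda$. The arithmetic–geometric mean inequality and Markov's inequality give
$$\log q^{\otimes M}(Y)\le M\log(1/\lambda)+\mathcal O_{\mathbb P}(M).$$

Let $g_h(\theta)\propto e^{-|\theta|/h}$ be a probability density on $D$, so that $g_h(\theta)\ge ch^{-d}e^{-|\theta|/h}$. The function
$$Q(y)=\prod_{m=1}^M\Big(\frac12+\frac1{2M}\sum_{j<m}g_h(y_m-y_j)\Big)$$
has total mass at most one. For $m\notin F$, keep only the term from the preceding member $j(m)$ of the same family. For $m\in F$, keep only $1/2$. Then
$$\log Q(Y)\ge(M-R)\log(1/\lambda)-CM-h^{-1}\sum_{m\notin F}|Y_m-Y_{j(m)}|.$$
The last sum is at most twice the total distance from the points to their roots. Each resampling probability is at most $b^2/M$, so the jitter variables along any given point's ancestral line have joint density at most $b^{2t}k^{\otimes t}$. The sum therefore has mean $\mathcal O(Mh)$.

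Lemma 4(1) gives $\log P_z(Y)\ge(M-R)\log(1/\lambda)-\mathcal O_{\mathbb P}(M)$. Subtracting proves the upper bound on $\imath$ in (12).

**The number of families.** Tag two time-$0$ particles, at positions $\theta^1$ and $\theta^2$. We claim that their family sizes converge jointly with these positions to two independent branching processes. The offspring law in generation $s$ is Poisson with mean $\mu_s(\theta^i)/\mu_{s-1}(\theta^i)$.

Suppose that the sizes $n_1,n_2$ at time $s-1$ are tight and that all members lie within $o_{\mathbb P}(1)$ of their roots. Step 2 of Appendix C.2 requires only $h\to0$, and it gives $\hat\mu_{s-1}L_s\to\mu_{s-1}L_s$ in probability. The next family sizes are then conditionally multinomial, with $M$ trials and probabilities
$$\frac1M\Big(n_i\frac{\mu_s(\theta^i)}{\mu_{s-1}(\theta^i)}+o_{\mathbb P}(1)\Big),\qquad i=1,2.$$
They converge to independent Poisson variables, and the new members again lie within $o_{\mathbb P}(1)$ of their roots. This proves the claim by induction.

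Each limiting process survives to time $t$ with probability $\rho_t$. By exchangeability, $\mathbb E[R/M]\to\rho_t$ and $\mathbb E[(R/M)^2]\to\rho_t^2$. This completes (12). Since $\rho_t>0$ and $\log(1/\lambda)\to\infty$, Proposition 4 follows. ∎

## D Proof of Proposition 3

By Assumption 1, $NW_{t-1}^n$ and every other factor in (5) lie between two positive constants. This gives the bounds on $\beta_t^{\rm re}$ and on the acceptance probability. Products and powers are Lipschitz on this range, so
$$\sum_n\big|\beta_t^{\rm re}(n)-\beta_t^{\rm id}(n)\big|\le\frac CN\sum_n\sum_{s=1}^T\big|\hat\mu_{s-1}^{(n)}L_s^{(n)}-\mu_{s-1}^{(n)}L_s^{(n)}\big|.$$

Fix $n$ and sum over the $N^T$ possible values of the other indices of its spliced path. Each of the $t-1$ prescribed parents has conditional probability at most $C/N$. So does each of the $T-t+1$ backward draws, given the forward pass and the earlier draws.

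For fixed indices, each new pair $(z_s,\Omega_s)$ has conditional density at most $b^2$ given $\mathcal F_{s-1}$ and its parent. This density is relative to the product of the reference measure and the law of a seed. The spliced path, with its replayed clouds, therefore has law at most $C\mathbb Q$.

The expectation of the display is thus at most
$$C\sum_{s=1}^T\mathbb Q\,\big|\hat\mu_{s-1}L_s-\mu_{s-1}L_s\big|.$$
This does not depend on $N$ and tends to zero by dominated convergence. ∎
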